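\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithm,algorithmic}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Lg}{\mathcal{L}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Record Length Determination for Sizing Distributed Storage with Convex Costs and Independent Weather Periods}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we ask how long a weather record must be in order to size distributed battery storage. We allow any number of batteries and generators, and stored energy is carried from one period to the next. We assume that the dispatch cost is convex and Lipschitz, that the weather periods are independent with a common unknown law, and that operation has perfect foresight. Each battery has a fixed minimum charging time. For every set of $k$ charging times and all large $N$, we determine the smallest expected excess long-run cost that a sizing rule can guarantee from $N$ periods, relative to the scale of the system and uniformly in its size. The answer is an explicit formula, tight up to a factor $O_k(\log^{3/2}N)$. It has order $N^{-1/2}$ without storage, $N^{-1/3}$ for any fixed charging times, and $N^{-1/(2k+2)}$ for the least favorable ones, which grow with $N$. The lower bound holds for every rule and uses large, densely coupled linear dispatch models. We also show that, with $d$ design variables, optimizing directly on the cyclic record has error $O(\sqrt{d\log N/N})$ for all charging times.
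\end{abstract}

\section{Introduction}

Batteries for photovoltaic (PV) and wind systems are usually sized by optimizing their operation on a record of past weather and load. The result can depend strongly on the length of the record. Ru, Kleissl, and Martinez~\cite{ru} define a critical battery capacity, beyond which the cost of a grid-connected PV system stops falling. In one of their examples it is about $16$~kWh on one or two days of data and about $70$~kWh on four. They leave distributed storage and stochastic PV generation for future work. In that setting, one must first decide how much data a sizing decision requires.

Theoretical work on sizing commonly avoids this question by assuming periodic loads~\cite{thramp} or a known probability law~\cite{harsha}. The effect of the record length has been examined numerically in~\cite{ruhnau,ruggles}, and the work in~\cite{schmidt} studies long-duration storage by resampling historical weather. In~\cite{hanser}, treating years separately, with storage full at the start of each, understates the required energy by $27\%$. Carry-over between periods therefore cannot be ignored.

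Without carry-over, the cost is an average of independent terms and the theory is well developed. The scenario approach bounds the probability of constraint violation~\cite{calafiore}. Stochastic approximation reaches accuracy $\epsilon$ from $O(\epsilon^{-2})$ samples in any dimension~\cite{njls}, whereas minimizing the sample average can require a number of samples that grows with the dimension~\cite{feldman,carmon}. With carry-over, horizon-free bounds are known for classes of single-item inventory policies~\cite{xie}. Rates such as $\epsilon^{-4}$ and beyond arise for nested sampling in multistage and conditional stochastic programs~\cite{shapiro,hu}. There the nesting comes from the order in which information is revealed. Here the operator knows the future, and the nesting is created by the batteries.

In this paper, we show that the data requirement of large systems is governed by the minimum charging times of the batteries, which are held fixed during sizing as in~\cite{ru}. The contributions are the following: i) for convex Lipschitz costs, independent periods, and perfect foresight, we determine the minimax sizing error for every set of charging times, up to a logarithmic factor (Theorem~\ref{thm}); to our knowledge, this is the first such result; ii) we show that, in the worst case and up to logarithms, each additional charging time multiplies the required record length by $\epsilon^{-2}$, whatever sizing method is used (Section~\ref{sec:ex}); and iii) we give an algorithm that attains the bound, and prove that direct optimization on the record is accurate for all charging times when there are few design variables (Propositions~\ref{prop:alg} and~\ref{prop:replay}).

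The upper bound combines a separation of time scales with two known tools: stochastic approximation for saddle points~\cite{njls}, and the Lyapunov method of pricing stored energy by its level~\cite{neely,qin}. The main new ingredient is the lower bound, in which a cascade of batteries turns independent weather into fluctuations with a long memory.

Section~\ref{sec:model} formulates the problem. Section~\ref{sec:bounds} states the bounds and proves the lower one, and Section~\ref{sec:alg} gives the algorithms. Examples follow in Section~\ref{sec:ex}, and Section~\ref{sec:con} concludes.

\section{Problem Formulation}\label{sec:model}

\subsection{Weather}
Time is divided into periods of length one, such as days or years, and each period into $h$ equal slots. The variable $\omega_t$ collects the irradiation, wind, loads, and prices of period $t$.

\begin{assumption}\label{as:iid}
The periods $\omega_1,\omega_2,\dots$ are independent and have a common unknown law $P$.
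\end{assumption}

Dependence between sites, and between slots of one period, is unrestricted.

\subsection{Design and Batteries}
A design is a vector $\theta\in[0,1]^d$ of sizes, each a fraction of the largest admissible size. The first $n\le d$ coordinates describe batteries, and the others describe assets such as PV arrays. Energy in battery $i$ is measured in units of what its largest version can charge in one period. Its charge $E_i$ and its rate $u_i$, which is constant on each slot, satisfy
\begin{equation}\label{eq:bat}
\frac{dE_i}{dt}=u_i,\qquad |u_i|\le\theta_i,\qquad 0\le E_i\le\tau_i\theta_i .
\end{equation}
The constant $\tau_i\in(0,\infty)$ is the minimum charging time, in periods.

\subsection{Cost of One Period}
Let $f(\theta,u,\omega)$ be the cost of one period with battery rates $u$. It includes the amortized investment and the optimal dispatch of all other equipment.

\begin{assumption}\label{as:cost}
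The function $f$ is measurable in $\omega$ and convex in $(\theta,u)$, and $f(0,0,\cdot)$ is bounded. There are constants $a_l,b_i\ge0$ such that, for every $\omega$,
\begin{multline*}
|f(\theta,u,\omega)-f(\theta',u',\omega)|\\
\le\sum_{l=1}^d a_l|\theta_l-\theta'_l|+\sum_{i=1}^n b_i\int_0^1|u_i-u_i'|\,dt .
\end{multline*}
\end{assumption}

We set $b_l=0$ for $l>n$, and call $V=\sum_l(a_l+b_l)>0$ the \emph{scale} of the system. Errors are measured relative to $V$.

\begin{remark}
The system of~\cite{ru}, with its converter losses and with bounded nonnegative prices, is a case with $d=n=1$ after two changes. Imports above the peak limit are charged a finite penalty, and capacity lost to aging is replaced, so that aging is a cost on discharged energy. Assumption~\ref{as:cost} also covers DC power networks with convex generation costs, free curtailment, and load shedding at a finite price at every bus. Then $V$ is of the order of the largest investment per period, plus the shedding price times the energy that all candidate units can convert in one period.
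\end{remark}

\subsection{Cost Minimization}
We first bound the effect of boundary conditions.

\begin{proposition}\label{prop:bdry}
Let $E$ satisfy~\eqref{eq:bat} on $[0,T]$, and let $x_i,x_i'\in[0,\tau_i\theta_i]$ with $|x_i-x_i'|\le\theta_iT$. There is a trajectory $\tilde E$ from $x$ to $x'$ that satisfies~\eqref{eq:bat} and
\[
\int_0^T|u_i-\tilde u_i|\,dt\le|E_i(0)-x_i|+|E_i(T)-x_i'| .
\]
\end{proposition}

\begin{proof}
We drop the index $i$, work at slot boundaries, and interpolate linearly. Let $Y(t)$ be the projection of $E(t)$ on $[x-\theta t,x+\theta t]$, and let $\tilde E(t)$ be the projection of $Y(t)$ on $[x'-\theta(T-t),x'+\theta(T-t)]$. Both functions are $\theta$-Lipschitz. Both stay in $[0,\tau\theta]$, since each projection moves toward $x$ or $x'$. Also $\tilde E(0)=x$ and $\tilde E(T)=x'$.

The difference $E-Y$ keeps its sign and shrinks in absolute value. Its total variation is thus $|E(0)-x|-|E(T)-Y(T)|$. By the same argument in reverse time, the total variation of $Y-\tilde E$ is $|Y(T)-x'|$. The triangle inequality gives the result.
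\end{proof}

Let $J_T(\theta)$ be the least total cost of $T$ periods subject to~\eqref{eq:bat}, when the batteries start empty and the weather is known. The long-run cost is
\[
J(\theta)=\lim_{T\to\infty}\E J_T(\theta)/T .
\]
If the batteries must also end empty, the expected cost is subadditive in $T$. By Proposition~\ref{prop:bdry}, boundary conditions change the cost by at most $2\sum_i b_i\tau_i$. Therefore, the limit exists and does not depend on them.

With $u_i=\theta_iw_i$, the constraints on $w$ do not involve $\theta$. Hence $J$ is Lipschitz in $\theta_l$ with constant $a_l+b_l$, and the \emph{excess cost} $\Delta(\theta)=J(\theta)-\min J$ is at most $V$.

\subsection{Record Length Determination}
A \emph{sizing rule} maps a record $\omega_1,\dots,\omega_N$ to a design $\hat\theta$. It may be randomized and may use unlimited computation. It knows the system, but not $P$.

\begin{problem}[Record Length Determination]
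Given a set $\T$ of $k\ge0$ charging times, determine
\[
\rho_N(\T)=\sup_{\text{systems}}\ \inf_{\text{rules}}\ \sup_P\ \E\,\Delta(\hat\theta)/V ,
\]
where the systems satisfy Assumptions~\ref{as:iid} and~\ref{as:cost}, have any $n$ and $d$, and have all $\tau_i\in\T$.
\end{problem}

Accuracy $\epsilon$ can be guaranteed for all such systems essentially when $\rho_N(\T)\le\epsilon$.

\section{Bounds on $\rho_N(\T)$}\label{sec:bounds}

Define, with $M$ ranging over the positive integers,
\begin{equation}\label{eq:eps}
\varepsilon_N(\T)=\min_{M}\ \max\Big\{\sqrt{\tfrac MN},\ \max_{\tau\in\T}\min\big(\tfrac\tau M,\tfrac M\tau\big)\Big\}.
\end{equation}
Intuitively, the record is cut into blocks of $M$ periods. The first term is the sampling error of $N/M$ blocks. The second is small when every battery is much faster or much slower than a block.

\begin{theorem}\label{thm}
For each $k$ there are $c_k>0$ and $N_0(k)$ such that, for every set $\T$ of $k$ charging times and every $N\ge N_0(k)$,
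\[
\frac{c_k\,\varepsilon_N(\T)}{(\log N)^{3/2}}\le\rho_N(\T)\le 8\,\varepsilon_N(\T).
\]
The upper bound holds for all $N\ge1$.
\end{theorem}

The two bounds are Propositions~\ref{prop:lower} and~\ref{prop:alg}. We will use that
\begin{equation}\label{eq:range}
N^{-1/2}\le\varepsilon_N(\T)\le\min\{1,\,2N^{-1/(2k+2)}\}.
\end{equation}
For the second inequality, let $q=\lfloor N^{1/(2k+2)}\rfloor$. One of the $k+1$ disjoint intervals $(q^{2j-1},q^{2j+1})$, $0\le j\le k$, misses $\T$. The choice $M=q^{2j}$ then gives $\varepsilon_N\le1/q$.

\begin{proposition}\label{prop:lower}
Let $|\T|=k$ and $N\ge N_0(k)$. There is a system with charging times in $\T$, with $d\le N^3$, and with $f$ given by a linear program, such that every sizing rule has
\[
\E\,\Delta(\hat\theta)\ge c_kV\varepsilon_N(\T)/(\log N)^{3/2}
\]
for some law $P$.
\end{proposition}

In the construction, each period brings a demand of a random type. Successive groups of batteries spread this demand over longer and longer blocks, and lossy conversion restores its magnitude at each step. After this smoothing, the available generation can cover many more types than the record shows. Only a planner who knows which types occur can use it.

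\begin{proof}
Write $\varepsilon=\varepsilon_N(\T)$ and $\delta=\varepsilon/8$. Implied constants depend only on $k$.

\textbf{i) Time scales.} By~\eqref{eq:eps}, for every positive integer $M<\varepsilon^2N$ there is $\tau\in\T$ with $\varepsilon M\le\tau\le M/\varepsilon$. Set $M_0=1$. While $M_{j-1}<\varepsilon^2N$, choose such a value $\tau^{(j)}$ for $M_{j-1}$, and let $M_j$ be the smallest power of two exceeding $\tau^{(j)}/\varepsilon$. Then
\[
2M_{j-1}\le M_j\le2\tau^{(j)}/\varepsilon\le2M_{j-1}/\varepsilon^2 .
\]
Since $\tau^{(j+1)}\ge\varepsilon M_j>\tau^{(j)}$, the process stops after $r\le k$ steps, possibly zero, with $\varepsilon^2N\le M_r\le2N$. With $A_j=\sqrt{M_j/M_{j-1}}$, we have
\begin{equation}\label{eq:scales}
4\delta M_j\le\tau^{(j)}\le8\delta M_j,\qquad \delta A_j\le1 .
\end{equation}
Let $m=\lceil M_r/\delta^2\rceil$, so that $64N\le m\le128N^2+1$. Let $Q$ be the smallest power of four with $Q\ge m(\log N)^4$, and let
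\[
\lambda=2+2\sqrt{2\log(2Q^5)}=\Theta(\sqrt{\log N}).
\]

\textbf{ii) The system.} Let $H$ be the $Q\times Q$ Kronecker power of the $4\times4$ matrix with $-1$ on the diagonal and $1$ elsewhere. Its entries are $\pm1$, its row sums are $\sqrt Q$, and $H^\top H=QI$. On $\mathbb R^Q$, write $\ip yv=Q^{-1}\sum_iy_iv_i$ and $\|y\|_1=Q^{-1}\sum_i|y_i|$, and let $|\cdot|$ be the Euclidean norm. Then
\[
\ip{Hp}{Hz}=p^\top z,\qquad\|Hp\|_1\le|p| .
\]

Take $h=1$. For $j=1,\dots,r$, there is a group of $Q$ batteries with charging time $\tau^{(j)}$ and rate vector $u^j$. There are also $Q$ generator sizes $\theta^g$, and we put $g=\lambda(2\theta^g-\one)\in[-\lambda,\lambda]^Q$. The weather is a type $\omega\in\{1,\dots,Q\}$. With $z^0=\delta\one_{\{\omega\}}$, define
\begin{multline}\label{eq:f}
f=\min_{z^1,\dots,z^r,w\ge0}\ \sum_{j=1}^r\big\|\lambda u^j-H(z^j-A_jz^{j-1})\big\|_1\\
+\big\|g-H(z^r+w)\big\|_1 .
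\end{multline}
Thus group $j$ receives $z^j$ and gives up $A_jz^{j-1}$, the vector $w$ is curtailed, and imbalances are charged. Assumption~\ref{as:cost} holds with $V=(r+2)\lambda$. Also $d=(r+1)Q\le N^3$ for large $N$.

Let $S$ be a uniformly random set of $m$ types, and let $P$ be uniform on $S$. Expectations below include the choice of $S$.

Call a set $B$ of types \emph{flat} if $\|H\one_B\|_\infty\le\frac\lambda2\sqrt{|B|}$. Suppose that $B$ is uniformly random of size $s$. Each coordinate of $H\one_B$ has mean $s/\sqrt Q\le\sqrt s$. By Hoeffding's inequality for sampling without replacement~\cite{hoeffding}, it deviates from its mean by more than $y\sqrt s$ with probability at most $2e^{-y^2/2}$. Taking $y=\lambda/2-1$ gives
\begin{equation}\label{eq:flat}
\Pr(B\text{ is not flat})\le Q^{-4}.
\end{equation}
The joint law of $S$ and the weather is invariant under relabeling the types. Hence~\eqref{eq:flat} applies to every random set that is defined without reference to the labels.

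\textbf{iii) A design that knows $S$.} We show that
\begin{equation}\label{eq:good}
\E\min J\le2\delta^2 .
\end{equation}
If $S$ is not flat, take $g=0$ and leave the batteries idle. This costs at most $1$ per period. Otherwise, take all batteries at full size and $g=\delta M_r^{-1/2}H\one_S$. This is admissible because $m\le2M_r/\delta^2$.

Cut time into nested blocks of lengths $M_0,\dots,M_r$. Within each block of length $M_r$, process the periods in order. Declare a period \emph{served} if its type has not yet been served in this block and if, once it is included, the types served in every time interval of the block form a flat set. Let $B^j(t)$ be the set of types served in the block of length $M_j$ that contains $t$, and put
\[
\zeta^j_t=\delta M_j^{-1/2}\one_{B^j(t)},\qquad\|H\zeta^j_t\|_\infty\le\delta\lambda/2 .
\]
Set $y^0_t=\zeta^0_t$. For $j\ge1$, set $y^j_t=\zeta^j_{t-M_j}$, with $\zeta^j_t=0$ for $t\le0$. Operate the batteries by
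\[
\lambda u^j_t=H(y^j_t-A_jy^{j-1}_t).
\]
By~\eqref{eq:scales}, $\|u^j_t\|_\infty\le1$.

Now we check the capacities. Over a block of length $M_j$, both $\zeta^j$ and $A_j\zeta^{j-1}$ sum to $\delta\sqrt{M_j}\,\one_{B^j}$. A partial sum of either within the block is $\delta\sqrt{M_j}$ times a convex combination of indicators of flat sets of size at most $M_j$. Hence every partial sum of $H(\zeta^j-A_j\zeta^{j-1})$ has sup norm at most $\delta\lambda M_j$. The delays in $y^j$ and $y^{j-1}$ add at most $M_j\delta\lambda/2$ and $M_{j-1}A_j\delta\lambda/2\le M_j\delta\lambda/2$. Therefore, the partial sums of $u^j$ are bounded by $2\delta M_j\le\tau^{(j)}/2$, and the schedule is feasible from half-full batteries.

In~\eqref{eq:f}, take $z^j=y^j_t$ for $j\ge1$ and $w=\delta M_r^{-1/2}\one_S-y^r_t\ge0$. A served period then costs $0$. An unserved period, which requires $r\ge1$, costs at most $\delta A_1\le1$.

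Call a period \emph{fresh} if its type has not occurred earlier in its block of length $M_r$. A period fails to be fresh with probability at most $M_r/m\le\delta^2$. If the fresh types of each of the at most $M_r^2$ intervals of the block form a flat set, then exactly the fresh periods are served. By~\eqref{eq:flat}, $\E\min J\le\delta^2+(M_r^2+1)Q^{-4}\le2\delta^2$.

\textbf{iv) A design that knows only the record.} Let $\hat\theta$ be the output of any rule, with generator vector $g$. Put
\[
\Lambda=\lceil(64(k+1)\lambda)^2\rceil,\quad L_j=\Lambda M_j,\quad\gamma=\frac{\delta}{\lambda\sqrt\Lambda}.
\]
Draw $L_r$ new periods and cut them into nested blocks of lengths $L_0,\dots,L_r$. Let $Y$ be their least average cost under $\hat\theta$, with free initial charges. Restricting a long trajectory to consecutive groups of $L_r$ periods shows that $\E J(\hat\theta)\ge\E Y$.

Let $D^j(t)$ be the set of types that are absent from the record and occur in the block of length $L_j$ containing $t$. Define
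\[
p^j_t=\frac{\one_{D^j(t)}}{\lambda\sqrt{L_j}},\qquad\pi^j_t=Hp^j_t .
\]
Then $|p^j_t|\le1/\lambda$, and $0\le p^{j-1}_t\le A_jp^j_t$ in every coordinate. There are at most $2M_r\le Q$ sets $D^j(t)$, so all are flat except with probability $Q^{-3}$.

Suppose that they are all flat, so that $\|\pi^j_t\|_\infty\le1$. In~\eqref{eq:f}, bound the $j$th norm below by pairing with $\pi^j_t$, and the last norm by pairing with $-\pi^r_t$. Omitting the index $t$, the resulting sum is
\begin{multline*}
\lambda\sum_{j=1}^r\ip{\pi^j}{u^j}+\sum_{j=1}^r(A_jp^j-p^{j-1})^\top z^{j-1}\\
+(p^0)^\top z^0+(p^r)^\top w-\ip{\pi^r}g .
\end{multline*}
The second and fourth terms are nonnegative. The third equals $\gamma$ if $\omega_t$ is absent from the record, and $0$ otherwise.

On a block of length $L_j$, the vector $\pi^j$ is constant, and the sum of $u^j$ has sup norm at most $\tau^{(j)}$. Hence the time average of the first term is at least
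\[
-\sum_{j=1}^r\frac{\tau^{(j)}}{L_j}\ge-\frac{8k\delta}\Lambda\ge-\frac\gamma8 .
\]
Let $\phi$ be the fraction of new periods whose type is absent from the record. When all the sets are flat, we have shown that
\[
Y\ge X:=\gamma\phi-\gamma/8-\ip{\pi^r}g .
\]
In every case $Y\ge0$ and $X\le2$. Therefore, $\E Y\ge\E X-2Q^{-3}$.

Since $N\le m/2$, we have $\E\phi\ge1/2$. Now condition on the record and on the randomness of the rule, which fixes $g$. The law of $D^r$ is invariant under permutations of the unrecorded types, of which there are at least $Q/2$. The conditional mean of $p^r$ thus has equal entries on these types, with sum at most $\sqrt{L_r}/\lambda$. Its Euclidean norm is at most $\sqrt{2L_r/Q}/\lambda$. As $\|g\|_\infty\le\lambda$,
\[
\E\ip{\pi^r}g\le\sqrt{2\Lambda M_r/Q}\le\gamma/8 .
\]
The last step holds if $Q\ge128\lambda^2\Lambda^2m$. This is true for large $N$, because $\lambda^2\Lambda^2=O(\log^3N)$. We conclude that $\E J(\hat\theta)\ge\gamma/4-2Q^{-3}$.

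\textbf{v) Conclusion.} Together with~\eqref{eq:good}, this gives $\E\Delta(\hat\theta)\ge\gamma/4-4\delta^2$. We have $\gamma=\Theta(\delta/\log N)$, and $\delta\le N^{-1/(2k+2)}$ by~\eqref{eq:range}. Hence $\E\Delta(\hat\theta)\ge\gamma/8$ for $N\ge N_0(k)$. Some value of $S$ attains at least this average, and $V=O(\sqrt{\log N})$.
\end{proof}

\begin{remark}
The schedule in iii) uses only past and present weather, while iv) grants $\hat\theta$ perfect foresight. Proposition~\ref{prop:lower} therefore also holds when $J$ is the best long-run cost under causal operation.
\end{remark}

\section{Algorithms for Sizing from a Record}\label{sec:alg}

\subsection{Block Algorithm}
Let $\varepsilon=\varepsilon_N(\T)$, and let $M$ attain the minimum in~\eqref{eq:eps}. If $\varepsilon>1/4$, every design has $\Delta\le V\le8\varepsilon V$. So assume that $\varepsilon\le1/4$. Each battery is then \emph{short}, with $\tau_i\le\varepsilon M$, or \emph{long}, with $\tau_i\ge M/\varepsilon$. Let $\Lg$ be the set of long batteries, and let $\Pi=\prod_{i\in\Lg}[-b_i,b_i]$.

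For a block $W=(\omega_1,\dots,\omega_M)$ and prices $\pi\in\Pi$, define
\begin{equation}\label{eq:G}
G(\theta,\pi,W)=\min_u\Big\{\frac1M\sum_{t=1}^Mf(\theta,u_t,\omega_t)-\pi^\top v\Big\},
\end{equation}
where $u_t$ denotes the rates in period $t$, and $v_i=M^{-1}\int_0^Mu_i\,dt$ for $i\in\Lg$. Short batteries satisfy~\eqref{eq:bat} with a free initial charge. Long batteries satisfy only $|u_i|\le\theta_i$.

The function $G$ is concave in $\pi$. A supergradient is $-v$ at a minimizer, and $|v_i|\le1$. It is convex in $\theta$, and the substitution $u_i=\theta_iw_i$ shows that it is Lipschitz in $\theta_l$ with constant $\kappa_l=a_l+2b_l$. Hence it has a subgradient $s$ with $|s_l|\le\kappa_l$. Put
\[
\bar G(\theta,\pi)=\E\,G(\theta,\pi,W),\qquad\tilde J(\theta)=\max_{\pi\in\Pi}\bar G(\theta,\pi).
\]

\begin{proposition}\label{prop:block}
For every design, $\tilde J\le J\le\tilde J+2\varepsilon V$.
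\end{proposition}

\begin{proof}
Take an optimal trajectory over many blocks that starts and ends empty. Its restriction to each block is feasible in~\eqref{eq:G}, and its vectors $v$ sum to zero. Hence $\bar G(\theta,\pi)\le J(\theta)$ for every $\pi$.

For the other inequality, we construct a schedule block by block. Batteries with $\theta_i=0$ can be ignored. For $i\in\Lg$, let $I_i=[M\theta_i,(\tau_i-M)\theta_i]$. Its length is at least $M\theta_i/(2\varepsilon)$. Let $\Phi_i$ be a concave function whose derivative is $b_i$ to the left of $I_i$, is $-b_i$ to the right, and interpolates linearly on $I_i$.

Suppose that a block starts with charges $x_i\in I_i$ for $i\in\Lg$. Solve~\eqref{eq:G} with $\pi_i=\Phi_i'(x_i)$, and make two corrections.
\begin{itemize}
\item Make each short battery start and end empty. By Proposition~\ref{prop:bdry}, this costs at most $2b_i\tau_i\le2\varepsilon b_iM$.
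\item For $i\in\Lg$, let $x_i'$ be the projection of $x_i+Mv_i$ on $I_i$, at distance $r_i\le M|v_i|$. Reduce the charging or the discharging by a total of $r_i$, so that the block ends at $x_i'$. This costs at most $b_ir_i$.
\end{itemize}
A long battery moves by at most $M\theta_i$ in a block, so~\eqref{eq:bat} holds. Since $\Phi_i'$ is Lipschitz with constant $4\varepsilon b_i/(M\theta_i)$,
\begin{align*}
\Phi_i(x_i')&=\Phi_i(x_i+Mv_i)+b_ir_i\\
&\ge\Phi_i(x_i)+M\pi_iv_i+b_ir_i-2\varepsilon b_iM .
\end{align*}
The cost of the block is therefore at most
\[
MG(\theta,\pi,W)+\sum_{i\in\Lg}\big(\Phi_i(x_i')-\Phi_i(x_i)\big)+2\varepsilon VM .
\]
The prices depend only on earlier blocks, so $\E G\le\tilde J(\theta)$. The middle terms telescope to a bounded quantity, which proves the result.
\end{proof}

The problem is now an expectation over independent blocks. Algorithm~\ref{alg} applies the saddle point method of~\cite{njls} to it, one coordinate at a time.

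\begin{algorithm}[tb]\small
\caption{Block Algorithm for Calculating $\hat\theta$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE The system, the record, and a minimizer $M$ of~\eqref{eq:eps}
\STATE Cut the record into $R=\lfloor N/M\rfloor$ blocks $W_1,\dots,W_R$;
\STATE Set $\theta^1=0$ and $\pi^1=0$;
\FOR{$j=1,\dots,R$}
\STATE Solve~\eqref{eq:G} at $(\theta^j,\pi^j,W_j)$, and obtain $s^j$ and $v^j$;
\STATE Let $\theta_l^{j+1}$ be the projection of $\theta^j_l-s^j_l/(\kappa_l\sqrt R)$ on $[0,1]$, with $0/0=0$;
\STATE Let $\pi_i^{j+1}$ be the projection of $\pi^j_i-b_iv^j_i/\sqrt R$ on $[-b_i,b_i]$;
\ENDFOR
\STATE Output $\hat\theta=(\theta^1+\dots+\theta^R)/R$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:alg}
Under Assumptions~\ref{as:iid} and~\ref{as:cost}, Algorithm~\ref{alg} gives $\E\,\Delta(\hat\theta)\le8V\varepsilon_N(\T)$.
\end{proposition}

\begin{proof}
We use the regret bound for projected gradient steps~\cite{zinkevich}. With step $\eta$, gradients $g_j$ bounded by $c$, and a point $y$ within distance $D$ of the first iterate, the iterates $y_j$ satisfy $\sum_{j\le R}g_j(y_j-y)\le D^2/(2\eta)+\eta Rc^2/2$.

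Let $\theta^*$ minimize $J$. Apply the bound to each coordinate of $\theta$, and use convexity and the independence of the blocks. This gives
\[
\E\sum_j\big(\bar G(\theta^j,\pi^j)-\bar G(\theta^*,\pi^j)\big)\le\sqrt R\sum_l\kappa_l .
\]
Let $\bar v^j$ be the mean of $v^j$ given the earlier blocks. For every $\pi\in\Pi$, concavity and the regret bound give
\begin{multline*}
\sum_j\big(\bar G(\theta^j,\pi)-\bar G(\theta^j,\pi^j)\big)\le\sum_j(\bar v^j)^\top(\pi^j-\pi)\\
\le\sqrt R\sum_ib_i+\sum_j(\bar v^j-v^j)^\top(\pi^j-\pi).
\end{multline*}
The terms with $\pi^j$ in the last sum have mean zero. Each coordinate of $\sum_j(\bar v^j-v^j)$ has second moment at most $R$. Thus the expected supremum over $\pi$ is at most $2\sqrt R\sum_ib_i$.

Adding the two estimates and using convexity in $\theta$, we obtain $\E\tilde J(\hat\theta)\le\tilde J(\theta^*)+4V/\sqrt R$. Finally, $R\ge N/(2M)\ge1/(2\varepsilon^2)$, so Proposition~\ref{prop:block} gives $\E\Delta(\hat\theta)\le(2+4\sqrt2)\varepsilon V$.
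\end{proof}

\subsection{Direct Optimization on the Record}
The usual method minimizes $\hat J(\theta)$, the least average cost on the record when the final charges equal the initial ones. Proposition~\ref{prop:bdry} suggests a boundary error of order $\tau_i/N$, which is of no use for slow batteries. We show that convexity removes the dependence on $\tau_i$. Concentration is used in a related way for subadditive processes in~\cite{alexander}.

We subtract $f(0,0,\omega)$ from $f$. This changes neither $\Delta$ nor the minimizers of $\hat J$, and it gives $|f|\le V$.

\begin{proposition}\label{prop:replay}
Under Assumptions~\ref{as:iid} and~\ref{as:cost}, let $\hat\theta$ minimize $\hat J$. For all charging times, both $\E\sup_\theta|\hat J(\theta)-J(\theta)|$ and $\E\,\Delta(\hat\theta)$ are at most
\[
V\Big(\sqrt{\frac{32\,d\log(2N)}N}+\frac{12}N\Big).
\]
\end{proposition}

\begin{proof}
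Let $F(\theta,x,x')$ be the least total cost of $N$ periods from charges $x$ to charges $x'$. Let $\bar F=\E F$, and let $Z=\sup|F-\bar F|$ over all feasible arguments.

We first bound $\E Z$. Measure the charge of battery $i$ in units of $\theta_i$. It moves by at most $N$, so after a translation it can be confined to an interval of length $\min(\tau_i,2N)$. Thus all the variables $F(\theta,x,x')$ belong to a family indexed by a subset of $[0,1]^d\times[0,2N]^{2n}$.

Partition this set into at most $(2N)^{3d}$ cells, of side $1/N$ in $\theta$ and side $1$ in the charges. By Assumption~\ref{as:cost} and Proposition~\ref{prop:bdry}, $F$ varies by at most $3V$ on a cell. Replacing one period changes $F$ by at most $2V$, so the bounded differences inequality~\cite{mcdiarmid} gives $\E e^{s(F-\bar F)}\le e^{s^2NV^2/2}$ for all $s$. Taking the maximum over one point in each cell,
\begin{equation}\label{eq:Z}
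\E Z\le V\sqrt{8dN\log(2N)}+6V .
\end{equation}

Now let $F_0(\theta)=\min_x\bar F(\theta,x,x)$. Concatenating blocks that start and end at the same $x$ shows that $NJ\le F_0$. Conversely, take an optimal trajectory over $R$ blocks of $N$ periods, with charges $X_0,\dots,X_R$ at the block boundaries and $X_0=X_R=0$. The pairs $(X_{j-1},X_j)$ average to a pair $(\bar x,\bar x)$, and $\bar F$ is convex in $(x,x')$. The cost of the trajectory is therefore at least
\[
\sum_{j=1}^R\big(\bar F(\theta,X_{j-1},X_j)-Z_j\big)\ge RF_0(\theta)-\sum_{j=1}^RZ_j ,
\]
where each $Z_j$ is distributed as $Z$. Letting $R\to\infty$ gives $NJ\ge F_0-\E Z$.

Since $|N\hat J-F_0|\le Z$, we obtain, for all $\theta$,
\[
-Z\le N\big(\hat J(\theta)-J(\theta)\big)\le Z+\E Z .
\]
This and~\eqref{eq:Z} prove the first claim. For the second, $J(\hat\theta)\le\hat J(\theta^*)+Z/N$ and $\E\hat J(\theta^*)\le F_0(\theta^*)/N\le J(\theta^*)+\E Z/N$.
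\end{proof}

\begin{remark}
For a single battery without investment cost, $J$ is nonincreasing in the size. Proposition~\ref{prop:replay} then certifies the critical capacity of~\cite{ru}, computed on a cyclic record. Its long-run cost exceeds that of the largest admissible battery by $O(V\sqrt{\log(2N)/N})$ in expectation.
\end{remark}

\section{Examples}\label{sec:ex}

In this section, we evaluate~\eqref{eq:eps} in closed form. Statements about record lengths are up to logarithmic factors and constants that depend on $k$.

\subsection{One Charging Time}
Without storage, $\varepsilon_N=N^{-1/2}$, the classical rate. For $\T=\{\tau\}$, $\varepsilon_N$ lies between
\[
\max\big\{N^{-1/2},\ \min\big((\tau/N)^{1/3},\,1/\tau\big)\big\}
\]
and $\sqrt2$ times this value. Indeed, every $M\le\tau$ gives at least $1/\tau$ in~\eqref{eq:eps}, and every $M\ge\tau$ gives at least $(\tau/N)^{1/3}$. The upper estimate follows from $M=1$ or $M=\lceil(\tau^2N)^{1/3}\rceil$.

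Thus accuracy $\epsilon$ requires $\tau/\epsilon^3$ periods when $\tau$ lies between $\epsilon$ and a small multiple of $1/\epsilon$. It requires only $\epsilon^{-2}$ periods when $\tau\le\epsilon$ or $\tau$ exceeds a large multiple of $1/\epsilon$. Very fast and very slow storage need no extra data. The hardest case is $\tau=N^{1/4}$, where the error is $N^{-1/4}$.

\subsection{Several Charging Times}
For a fixed nonempty $\T$ and $N\to\infty$, the same choice of $M$ shows that $\varepsilon_N$ has order $(\max\T/N)^{1/3}$. Any fixed amount of carry-over therefore changes the exponent from $1/2$ to $1/3$.

Next, let $x=N^{1/(2k+2)}$ and $\T=\{x,x^3,\dots,x^{2k-1}\}$ with $k\ge1$. Every $M\in[1,x^{2k}]$ is within a factor $x$ of an element of $\T$, and every larger $M$ has $\sqrt{M/N}\ge1/x$. With~\eqref{eq:range}, this gives
\[
N^{-1/(2k+2)}\le\max_{|\T|=k}\varepsilon_N(\T)\le2N^{-1/(2k+2)} .
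\]
With $k$ charging times, $\epsilon^{-2(k+1)}$ periods are thus always sufficient, and are necessary in the worst case.

For this $\T$, the proof of Proposition~\ref{prop:lower} has $M_r\le2x^{2k}$, so $m=O(N)$ and $d=O(N\log^4N)$. Taking $k$ large shows that no rule can replace $\sqrt d$ in Proposition~\ref{prop:replay} by $d^\alpha$ with $\alpha<1/2$, even at the price of further powers of $\log N$.

\section{Conclusions}\label{sec:con}

In this paper, we determined, up to a logarithmic factor, how accurately distributed storage can be sized from a record of independent weather periods when costs are convex and Lipschitz. Uniformly in the size of the system, the answer depends only on the charging times. With few design variables, direct optimization on the record is accurate for all charging times.

Several questions remain. Our lower bound uses a dense linear dispatch model, and radial or transport networks may admit better rates. Our upper bounds concern operation with perfect foresight, and treat aging and peak limits through finite prices. We have also not determined the exact joint dependence on $d$ and $\T$, or the effect of dependence between periods.

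\begin{thebibliography}{99}
\bibitem{ru} Y. Ru, J. Kleissl, and S. Martinez, ``Storage size determination for grid-connected photovoltaic systems,'' \emph{IEEE Trans. Sustain. Energy}, vol. 4, 2013; arXiv:1109.4102.
\bibitem{thramp} C. Thrampoulidis, S. Bose, and B. Hassibi, ``Optimal placement of distributed energy storage in power networks,'' arXiv:1303.5805, 2013.
\bibitem{harsha} P. Harsha and M. Dahleh, ``Optimal management and sizing of energy storage under dynamic pricing for the efficient integration of renewable energy,'' \emph{IEEE Trans. Power Syst.}, vol. 30, 2015.
\bibitem{ruhnau} O. Ruhnau and S. Qvist, ``Storage requirements in a 100\% renewable electricity system: Extreme events and inter-annual variability,'' \emph{Environ. Res. Lett.}, vol. 17, 2022.
\bibitem{ruggles} T. H. Ruggles \emph{et al.}, ``Planning reliable wind- and solar-based electricity systems,'' \emph{Adv. Appl. Energy}, vol. 15, 2024.
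\bibitem{schmidt} F. Schmidt, ``On long-duration storage, weather uncertainty and limited foresight,'' arXiv:2505.12538, 2025.
\bibitem{hanser} P. Q. Hanser, ``Resource adequacy with renewables and storage, Part IV: Storage fleets, coupled reservoirs, and fuel security,'' arXiv:2612.01859, 2026.
\bibitem{calafiore} G. Calafiore and M. C. Campi, ``Uncertain convex programs: Randomized solutions and confidence levels,'' \emph{Math. Program.}, vol. 102, 2005.
\bibitem{njls} A. Nemirovski, A. Juditsky, G. Lan, and A. Shapiro, ``Robust stochastic approximation approach to stochastic programming,'' \emph{SIAM J. Optim.}, vol. 19, 2009.
\bibitem{feldman} V. Feldman, ``Generalization of ERM in stochastic convex optimization: The dimension strikes back,'' in \emph{Proc. NIPS}, 2016.
\bibitem{carmon} D. Carmon, R. Livni, and A. Yehudayoff, ``The sample complexity of ERMs in stochastic convex optimization,'' in \emph{Proc. AISTATS}, 2024.
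\bibitem{xie} Y. Xie, W. Ma, and L. Xin, ``VC theory for inventory policies,'' arXiv:2404.11509, 2024.
\bibitem{shapiro} A. Shapiro, ``On complexity of multistage stochastic programs,'' \emph{Oper. Res. Lett.}, vol. 34, 2006.
\bibitem{hu} Y. Hu, S. Zhang, X. Chen, and N. He, ``Biased stochastic first-order methods for conditional stochastic optimization and applications in meta learning,'' in \emph{Proc. NeurIPS}, 2020.
\bibitem{neely} M. J. Neely, \emph{Stochastic Network Optimization with Application to Communication and Queueing Systems}. Morgan \& Claypool, 2010.
\bibitem{qin} J. Qin, Y. Chow, J. Yang, and R. Rajagopal, ``Distributed online modified greedy algorithm for networked storage operation under uncertainty,'' arXiv:1406.4615, 2014.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
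\bibitem{zinkevich} M. Zinkevich, ``Online convex programming and generalized infinitesimal gradient ascent,'' in \emph{Proc. ICML}, 2003.
\bibitem{alexander} K. S. Alexander, ``Approximation of subadditive functions and convergence rates in limiting-shape results,'' \emph{Ann. Probab.}, vol. 25, 1997.
\bibitem{mcdiarmid} C. McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}. Cambridge Univ. Press, 1989.
\end{thebibliography}

\end{document}
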